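# Hyperbolicity and the Nestedness Property of the Convex Ordered Median Problem on a General Network

Claude

*Autonomous unpublished manuscript*

## Abstract

An extensive facility is a connected part of a network that serves a set of customers. In the tactical problem its length may not exceed a budget $t$, and we minimize a function of the customers' distances to it. The problem has the nestedness property if optimal facilities for growing budgets can be chosen to contain one another. Rozanov proved this property for convex ordered median (COM) objectives on a tree.

We determine, up to an absolute constant factor, how far the property can fail on any given finite network. Let $\delta$ be the Gromov hyperbolicity of the network. For every COM objective there is a nested family of subtrees that respects every budget and is at least as good as the optimum for that budget, once each customer's distance is reduced by $39\delta$. This error does not depend on the number of customers or on their weights. Conversely, if customers may lie inside edges, every network carries a weighted center problem for which all nested families have an error of order $\delta$.

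For a COM objective and a finite list of budgets, a nested family with error $55\delta$ can be computed in polynomial time. The method also approximates connected $r$-domination and connected $p$-center in unweighted graphs with additive error $O(\delta+1)$ in the radii. This answers a question of Leitert and Dragan.

We first treat facilities containing a prescribed root, then remove the root, and finally prove the converse.

## 1 Introduction

Transit lines and cable systems are built in stages, and whatever has been built stays in place. A planner therefore wants to know whether a facility can be optimal at every stage of its construction. This is the nestedness question for tactical location problems.

On trees the answer is positive. Special cases were studied in [13, 15, 19]. Rozanov [17] proved the property for every COM objective, a class that contains the weighted median and center criteria (see also [18]).

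The networks that motivate the question have cycles, and one cycle is enough to destroy the property. Convexity of location problems is also confined to trees [5]. On general networks, incremental solutions are usually obtained by doubling [12], which loses a constant factor in the length.

The goal of this paper is to keep every budget and to find out how much must then be lost in the distances. The answer is the Gromov hyperbolicity $\delta$ of the network, up to an absolute constant factor. This parameter vanishes exactly on trees, and it is small for many real networks [1]. The case $\delta=0$ recovers the theorem of [17]. Replacing the network by an approximating tree would not give our bound, since such a tree distorts the distances among $n$ customers by order $\delta\log n$ in general [8].

Additive errors of order $\delta$ are known for locating isolated points [4, 6]. For a connected facility and a single budget, Leitert and Dragan [11] obtained additive errors in terms of tree-breadth and cluster diameter. They asked whether hyperbolicity suffices, and we show that it does. Approximation schemes for Steiner trees in real hyperbolic space [10] concern a single terminal set and have a multiplicative error in the length.

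We use several earlier ideas. Paying for connections by shortening branches appears in [11]. Our lower bound on length is a spanning tree bound of the Held–Karp type [9]. Separated sets at successive heights are standard in hyperbolic geometry [3]. The exchange arguments follow Topkis [20] and Quah [16].

## 2 Examples

### 2.1 A problem with the nestedness property

**Example 2.1.1** Place customers at the leaves of a star with edge lengths $1,3,5$, and minimize the largest distance. For $0\le\rho\le4$, the shortest facility within distance $\rho$ of all customers consists of the points whose distance from each leaf is at least $\rho$, restricted to the longest edge when $\rho>3$ and to the two longest edges when $1<\rho\le3$. These facilities grow as $\rho$ decreases, so the optimal solutions are nested.

### 2.2 A problem without the nestedness property

**Example 2.2.1** Take a cycle with one edge $(a,b)$ of length $2$ and five edges of length $1$. Give weight $1$ to $a$ and $b$ and weight $0.1$ to the other four nodes. Minimize the largest weighted distance.

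For $t=5$, the only optimal facility is the path of five unit edges. For $t=2$, the edge $(a,b)$ has value $0.2$, while every subpath of length at most $2$ of the former solution has value at least $1.5$. Nestedness fails although the objective is a COM function.

## 3 Definitions

### 3.1 The tactical problem

Let $G$ be a finite connected undirected graph with positive edge lengths. Let $A(G)$ be the set of all points on its edges, with the shortest path distance $d$. A *facility* is a nonempty closed connected set $X\subseteq A(G)$, and $L(X)$ is its length. A *subtree* is a facility without cycles.

The customers $v_1,\dots,v_n$ are points of $A(G)$, not necessarily nodes. Put
$$r(X)=(d(v_1,X),\dots,d(v_n,X)).$$
Inequalities between vectors and the operations $\wedge$ (minimum), $\vee$ (maximum) and $(\cdot)^+$ are taken coordinatewise. A scalar added to a vector is added to every coordinate.

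**Definition 3.1.1** A function $F:\mathbb R^n_+\to\mathbb R$ is *admissible* if it is continuous, isotone, convex and submodular. The last condition means
$$F(y\wedge z)+F(y\vee z)\le F(y)+F(z).$$

Given weights $w_i\ge0$ and $\lambda_1\ge\dots\ge\lambda_n\ge0$, the *COM objective* $F(y)$ is the sum over $k$ of $\lambda_k$ times the $k$-th largest of the numbers $w_iy_i$. It is a maximum of linear functions with nonnegative coefficients, so it is isotone, convex and subadditive. It is also submodular, because
$$F(y)=\int_0^\infty\Lambda\big(|\{i:w_iy_i>s\}|\big)\,ds,$$
where $\Lambda(k)=\lambda_1+\dots+\lambda_k$ is concave. Thus COM objectives are admissible.

**Definition 3.1.2** The value of the *tactical problem* with budget $t\ge0$ is
$$\mathrm{OPT}(t)=\inf\{F(r(X)):X\text{ is a facility},\ L(X)\le t\}.$$

### 3.2 Hyperbolicity

The *Gromov product* is $(p|q)_o=\frac12\big(d(o,p)+d(o,q)-d(p,q)\big)$. It lies between $0$ and $\min\{d(o,p),d(o,q)\}$. The *hyperbolicity* $\delta(G)$ is the least $\delta$ such that
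$$(p|z)_o\ge\min\{(p|q)_o,(q|z)_o\}-\delta\qquad\text{for all }o,p,q,z\in A(G).\tag{1}$$
Applying (1) along a chain of $k$ steps loses at most $(k-1)\delta$. We have $\delta(G)=0$ if and only if $G$ is a tree.

### 3.3 The nestedness property

**Definition 3.3.1** A *nested family* consists of facilities $Y_t$, $t\ge0$, such that $L(Y_t)\le t$, and $Y_t\subseteq Y_{t'}$ whenever $t\le t'$.

The *nestedness defect* $\nu(G)$ is the infimum of the numbers $\Delta\ge 0$ with the following property. For every set of customers and every COM objective, some nested family satisfies
$$F(r(Y_t))\le\mathrm{OPT}(t)+\Delta\,F(1,\dots,1)\qquad\text{for all }t\ge0.$$

For the unweighted center objective, $\Delta$ is the error in the radius. For the median objective, it is the error in the average distance. The following are our main results.

**Theorem 3.3.2** For every network $G$, every set of customers and every admissible $F$, there is a nested family of subtrees such that
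$$F\big((r(Y_t)-39\,\delta(G))^+\big)\le\mathrm{OPT}(t)\qquad\text{for all }t\ge0.$$

**Theorem 3.3.3** Every network satisfies
$$10^{-9}\,\delta(G)\le\nu(G)\le39\,\delta(G).$$
The lower bound already holds for weighted center objectives and two budgets.

**Theorem 3.3.4** Suppose we are given rational data consisting of a network, customers, a COM objective, budgets $t_1<\dots<t_m$, and a positive number $\delta\ge\delta(G)$. In polynomial time we can compute subtrees $Y_1\subseteq\dots\subseteq Y_m$ such that, for every $l$,
$$L(Y_l)\le t_l,\qquad F\big((r(Y_l)-55\delta)^+\big)\le\mathrm{OPT}(t_l).$$

The constants have not been optimized. Computing $\mathrm{OPT}(t)$ exactly is NP-hard, since deciding whether it is zero includes the Steiner tree problem.

### 3.4 The rooted problem and reach vectors

Fix a positive number $\delta\ge\delta(G)$ and a root $o\in A(G)$. Put
$$h_i=d(o,v_i),\qquad g_{ij}=(v_i|v_j)_o\ \ (i\ne j),\qquad g_{ii}=\infty.$$
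For all indices, distinct or not,
$$g_{ik}\ge\min\{g_{ij},g_{jk}\}-\delta.\tag{2}$$

Fix a shortest path $\gamma_i$ from $o$ to $v_i$. Let $\gamma_i(s)$ be its point at *height* $s$, that is, at distance $s$ from $o$. Since $(\gamma_i(s)|v_i)_o=s$, inequality (1) gives, for $0\le s\le\min\{g_{ij},h_j\}$,
$$d(v_i,\gamma_j(s))\le h_i-s+2\delta,\qquad d(\gamma_i(s),\gamma_j(s))\le4\delta.\tag{3}$$

We describe a facility $X\ni o$ by its *reach vector* $x=h-r(X)$, which records how far it has advanced towards each customer. This vector lies in the box $Q=\{x:0\le x\le h\}$.

**Theorem 3.4.1** For every admissible $F$ there is a nested family of subtrees containing $o$ such that
$$F\big((r(Y_t)-32\delta)^+\big)\le F(r(X))$$
for all $t\ge0$ and all facilities $X\ni o$ with $L(X)\le t$.

## 4 Nestedness of the Rooted Problem

### 4.1 Proof guidelines

On a tree, the length needed for a reach vector is the integral over all heights of the number of branches present at that height. In Section 4.2 we define an analogous integral $P$ and a convex lower bound $\Theta$ on length. They agree up to a shift of the reach vector by $7\delta$.

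In Section 4.3 we construct increasing reach vectors by pricing length and lowering the price step by step. The charges of all the steps are bounded together by a single value of $P$, so the errors do not accumulate.

In Section 4.4 we turn these vectors into nested subtrees. The construction looks ahead, so that a branch follows one shortest path and pays nothing for changes of direction.

### 4.2 Two estimates of the length

For $S\subseteq\{1,\dots,n\}$, let $W(S)$ be the maximum weight of a spanning tree on $S$ with edge weights $g_{ij}$. Put $W(S)=0$ if $|S|\le1$. For $x\in\mathbb R^n$ define
$$\Theta(x)=\max_S\Big(\sum_{i\in S}x_i-W(S)\Big).$$
This function is convex, isotone and nonnegative, and $\Theta(0)=0$. Since $W$ is isotone under inclusion, indices with $x_i\le0$ can be dropped from $S$. Hence $\Theta(x)=\Theta(x^+)$.

**Lemma 4.2.1** A closed walk through $o$ and the customers of $S$ has length at least $2\big(\sum_{i\in S}h_i-W(S)\big)$. Consequently, $\Theta(h-r(X))\le L(X)$ for every facility $X\ni o$.

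**Proof** Suppose the walk visits $S$ in the order $i_1,\dots,i_k$. Its length is at least
$$h_{i_1}+\sum_{l<k}d(v_{i_l},v_{i_{l+1}})+h_{i_k}=2\sum_{i\in S}h_i-2\sum_{l<k}g_{i_li_{l+1}}.$$
The last sum is the weight of a spanning tree on $S$, which proves the first statement.

For the second, join the customers of $S$ to $X$ by shortest paths and traverse everything twice. This gives a closed walk of length at most $2L(X)+2\sum_{i\in S}d(v_i,X)$. ∎

Call a set of customers *$s$-separated* if $g_{ij}\le s$ for any two distinct members. Let $p_s(S)$ be the largest size of an $s$-separated subset of $S$, and define
$$P(x)=\int_0^\infty p_s(\{i:x_i>s\})\,ds.$$

**Lemma 4.2.2** For every $x\in\mathbb R^n$, $\ \Theta(x)\le P(x)\le\Theta(x+7\delta)$.

**Proof** Order a set $S$ arbitrarily. For $i\in S$, let $a_i$ be the maximum of $g_{ij}$ over the predecessors $j$ of $i$, with $a_i=0$ for the first member. Joining each member to a maximizing predecessor gives a spanning tree, so
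$$\sum_{i\in S}a_i\le W(S).\tag{4}$$
The set $\{i\in S:a_i\le s<x_i\}$ is $s$-separated. Integrating its size gives $\sum_{i\in S}(x_i-a_i)\le P(x)$, and the first inequality follows.

For the second inequality, assume that some $x_i$ is positive, since otherwise $P(x)=0$. Scan the indices with $x_i>0$ in nonincreasing order of $x_i$. Put $i$ into $S$ if $g_{ij}\le x_i+2\delta$ for all $j$ already in $S$. Then:

- Distinct $i,j\in S$ satisfy $g_{ij}\le\min\{x_i,x_j\}+2\delta$.
- Every $i$ with $x_i>0$ has a representative $\pi(i)\in S$, possibly itself, with $x_{\pi(i)}\ge x_i$ and $g_{i\pi(i)}>x_i+2\delta$.

Fix $s\ge0$ and an $s$-separated set $I\subseteq\{i:x_i>s\}$. For distinct $i,j\in I$, apply (2) to the chain $i,\pi(i),\pi(j),j$. Its first and last steps have products above $s+2\delta$, so $g_{\pi(i)\pi(j)}\le s+2\delta$. In particular, $\pi$ is injective on $I$.

By the first property, the disjoint union of $\pi(I)$ and $\{i\in S:x_i\le s\}$ is $(s+2\delta)$-separated. Therefore
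$$p_s(\{i:x_i>s\})\le|\{i\in S:x_i>s\}|-\big(|S|-p_{s+2\delta}(S)\big).\tag{5}$$

Let $T$ be a maximum spanning tree on $S$. By Lemma 9.1.1,
$$\int_0^\infty\big(|S|-p_{s+2\delta}(S)\big)ds\ \ge\ \sum_{e\in T}\int_0^\infty\big(1-2^{-(g_e-5\delta-s)/\delta}\big)^+ds\ \ge\ \sum_{e\in T}\Big(g_e-5\delta-\frac{\delta}{\ln2}\Big).$$
Integrating (5) now gives
$$P(x)\le\sum_{i\in S}x_i-W(S)+7\delta|S|\le\Theta(x+7\delta).\qquad∎$$

### 4.3 Monotonicity of the reach vectors

**Lemma 4.3.1** Let $\Phi$ be continuous and submodular on $Q$, and let $\alpha_1\ge\dots\ge\alpha_m\ge0$. There are vectors $x^1\le\dots\le x^m$ in $Q$ such that, for all $k$ and all $x\in Q$,
$$\Phi(x^k)+\alpha_k\Theta(x^k-9\delta)\le\Phi(x)+\alpha_k\Theta(x).\tag{6}$$

**Proof** Along with $x^k$ we construct a set $M^k_s$ of marked customers for every height $s\ge0$. Start with $x^0=0$ and $M^0_s=\emptyset$. The customers remote from the marked ones form the set
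$$R^k_s=\{i:g_{ij}\le s-\delta\text{ for all }j\in M^k_s\}.$$
At step $k$ define the charge
$$c_k(x)=\int_0^\infty p_s\big(\{i\in R^{k-1}_s:x_i>s+7\delta\}\big)\,ds.$$
It is isotone and Lipschitz. Let $x^k$ minimize $\Phi+\alpha_kc_k$ over the box $x^{k-1}\le x\le h$.

Obtain $M^k_s$ by adding to $M^{k-1}_s$ a largest $s$-separated subset of $\{i\in R^{k-1}_s:x^k_i>s+7\delta\}$. We take the lexicographically first such subset, so all sets are piecewise constant in $s$. Note that $R^k_s\subseteq R^{k-1}_s$.

The construction has two properties.

**(a)** If $i\in R^{l-1}_s$ and $x^l_i>s+7\delta$, then $g_{ii'}\le s$ for every $i'\in R^l_s$.

Indeed, by maximality of the added subset, $g_{ij}>s$ for some $j\in M^l_s$. If also $g_{ii'}>s$, then (2) gives $g_{i'j}>s-\delta$, so $i'\notin R^l_s$.

**(b)** No $i\in R^l_s$ has $x^l_i>s+7\delta$.

For $l=0$ this is clear. For $l\ge1$ it follows from (a) with $i'=i$, since $g_{ii}=\infty$.

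Fix $k$. By (b), every $i$ with $x^k_i>s+9\delta$ has some $j\in M^k_{s+2\delta}$ with $g_{ij}>s+\delta$. By (2), two members of an $s$-separated set cannot share the same $j$. Hence
$$P(x^k-9\delta)\le\int_0^\infty|M^k_s|\,ds\le\sum_{l\le k}c_l(x^l).\tag{7}$$

Now fix $x\in Q$. Put $y^l=x\wedge x^l$ for $0\le l<k$, and $y^k=x$. For a given $s$ and each $1\le l\le k$, take an $s$-separated set attaining the integrand of $c_l(y^l)$. By (a), these $k$ sets are disjoint and their union is $s$-separated. The union lies in $\{i:x_i>s+7\delta\}$, so
$$\sum_{l\le k}c_l(y^l)\le P(x-7\delta).\tag{8}$$

We have $y^l\wedge x^{l-1}=y^{l-1}$, and (b) gives $c_l(y^l\vee x^{l-1})=c_l(y^l)$. Submodularity and the choice of $x^l$ imply
$$\begin{aligned}\Phi(y^l)-\Phi(y^{l-1})&\ge\Phi(y^l\vee x^{l-1})-\Phi(x^{l-1})\\&\ge\Phi(x^l)-\Phi(x^{l-1})+\alpha_l\big(c_l(x^l)-c_l(y^l)\big).\end{aligned}$$
For $l<k$ the last bracket is nonnegative, so we may replace $\alpha_l$ by $\alpha_k$. Sum over $l=1,\dots,k$ and use (7) and (8):
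$$\Phi(x)\ge\Phi(x^k)+\alpha_k\big(P(x^k-9\delta)-P(x-7\delta)\big).$$
Lemma 4.2.2 gives (6). ∎

We next pass from prices to budgets.

**Lemma 4.3.2** Let $\Phi$ be continuous, submodular and convex on $Q$. There is an isotone map $t\mapsto x(t)$ from $[0,\infty)$ to $Q$ such that $\Theta(x(t)-9\delta)\le t$, and $\Phi(x(t))\le\Phi(x)$ for every $x\in Q$ with $\Theta(x)\le t$.

**Proof** The conclusions of Lemma 4.3.1 are closed conditions, and they can be met for any finite set of prices. By compactness of $Q^{[0,\infty)}$, there is a totally ordered family $\{x^\alpha\}_{\alpha\ge0}$ satisfying (6) for all prices. Let $C$ be its closure together with $0$. The set $C$ is compact and totally ordered.

Write $\theta(y)=\Theta(y-9\delta)$, and consider the closed convex set
$$K=\operatorname{conv}\{(\theta(y),\Phi(y)):y\in C\}+\mathbb R^2_+.$$
It contains $(\Theta(x),\Phi(x))$ for every $x\in Q$. Otherwise a linear functional with nonnegative coefficients would strictly separate this point from $K$, contradicting either (6) or $\theta(0)=0$.

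The set $K$ is the epigraph of a nonincreasing convex function $f$ on $[0,\infty)$. It suffices to achieve $\theta(x(t))\le t$ and $\Phi(x(t))\le f(t)$.

Let $E$ be the compact set of those $t$ for which $(t,f(t))=(\theta(y),\Phi(y))$ with some $y\in C$. For $t\in E$, let $x(t)$ be such a $y$. This choice is isotone, because $C$ is totally ordered and $\theta$ is isotone.

Every extreme point of $K$ lies above a point of $E$. Hence $0\in E$, and $f$ is affine on each gap of $E$ and constant beyond $\max E$. Extend $x(t)$ in the same way. Convexity of $\theta$ and $\Phi$ gives the two required inequalities. ∎

### 4.4 From reach vectors to subtrees

**Lemma 4.4.1** Let $x(t)\le h$ be isotone in $t$, where $t$ ranges over a subset of $[0,\infty)$. There are subtrees $Y_t\ni o$, increasing with $t$, such that
$$L(Y_t)\le P(x(t)),\qquad r(Y_t)\le h-x(t)+16\delta.$$

**Proof** Put $B=4\delta$. For an integer *level* $k\ge0$, call the pair $(i,k)$ *active at $t$* if $x_i(t)\ge(k+1)B$. Only finitely many pairs are ever active, and their sets of active budgets are totally ordered by inclusion.

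List these pairs with the larger sets first, breaking ties by increasing $k$ and then by increasing $i$. The pairs active at any $t$ form an initial segment of the list, and $(i,k-1)$ precedes $(i,k)$.

*Selection.* Scan the list, and select $(i,k)$ if $g_{ij}\le kB$ for every previously selected $(j,k)$. Every listed pair $(i,k)$ then has a selected pair $(j,k)$, no later in the list, with $g_{ij}>kB$.

The *parent* of a selected pair $(i,k)$ with $k\ge1$ is the first selected $(j,k-1)$ with $g_{ij}>(k-1)B$. It precedes its child. Children are ordered as in the list.

*Leaders.* After the whole list has been scanned, start from a selected pair $a=(i,k)$ and pass repeatedly to the first child. The customer of the final pair is the *leader* $e(a)$. We claim that
$$g_{i,e(a)}>kB-\delta.\tag{9}$$
This is clear if $a$ has no child. Otherwise let $(j,k+1)$ be its first child. Then $g_{ij}>kB$, and by induction $g_{j,e(a)}>(k+1)B-\delta>kB$. Inequality (2) gives (9).

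Assign to $a$ the point
$$q(a)=\gamma_{e(a)}(s_k),\qquad s_k=(kB-6\delta)^+.$$
It is well defined because $h_{e(a)}\ge(k+1)B$. For $k\le1$ it is the root.

*Construction.* Let $a$ have level $k\ge2$. If $a$ is a first child, it has the same leader as its parent, so their points are at distance at most $B$.

Otherwise, let $a'$ be the first child of its parent $(j,k-1)$. By (9) and (2), both $g_{j,e(a)}$ and $g_{j,e(a')}$ exceed $(k-1)B-\delta$. Thus
$$g_{e(a),e(a')}>(k-1)B-2\delta=s_k,$$
and (3) gives $d(q(a),q(a'))\le B$.

Start from $\{o\}$ and go through the selected pairs in order. Join each $q(a)$ to the current subtree by a shortest path. The result remains a subtree, and each pair adds length at most $B$. Let $Y_t$ be the subtree obtained from the pairs active at $t$.

*Length.* For $kB\le s<(k+1)B$, the customers of the selected pairs of level $k$ that are active at $t$ form an $s$-separated subset of $\{i:x_i(t)>s\}$. Integrating over $s$ gives $L(Y_t)\le P(x(t))$.

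*Distances.* If $x_i(t)<3B$, the root is close enough to $v_i$. Otherwise choose $k\ge2$ with $(k+1)B\le x_i(t)<(k+2)B$. Some selected pair $a=(j,k)$ is active at $t$ and has $g_{ij}>kB$. By (9) and (2), $g_{i,e(a)}>kB-2\delta\ge s_k$. Hence (3) gives
$$d(v_i,q(a))\le h_i-kB+8\delta<h_i-x_i(t)+16\delta.\qquad∎$$

### 4.5 Proof of the nestedness property for the rooted problem

**Proposition 4.5.1** Let $F$ be admissible and $\sigma\ge0$. There is a nested family of subtrees containing $o$ such that
$$F\big((r(Y_t)-32\delta-\sigma)^+\big)\le F(y)$$
whenever $y\ge0$ and $\Theta(h-y-\sigma)\le t$.

**Proof** The function $\Phi(x)=F((h-x-\sigma)^+)$ is continuous and convex on $Q$. It is submodular because each argument of $F$ is a nonincreasing function of one coordinate of $x$. Let $x(t)$ be given by Lemma 4.3.2.

If $y$ is as in the statement, then $x=(h-y-\sigma)^+$ belongs to $Q$ and satisfies $\Theta(x)\le t$ and $\Phi(x)\le F(y)$. So $\Phi(x(t))\le F(y)$.

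Apply Lemma 4.4.1 to the vectors $x(t)-16\delta$. By Lemma 4.2.2,
$$L(Y_t)\le P(x(t)-16\delta)\le\Theta(x(t)-9\delta)\le t.$$
Also $r(Y_t)\le h-x(t)+32\delta$, so $F((r(Y_t)-32\delta-\sigma)^+)\le\Phi(x(t))$. ∎

**Proof of Theorem 3.4.1** Take $\sigma=0$ and $y=r(X)$, and use Lemma 4.2.1. ∎

## 5 Nestedness of the General (Unrooted) Problem

We show that one root is suitable for all budgets. Write $d_{ij}=d(v_i,v_j)$. Let $u$ be an optimal solution of the relaxed point location problem
$$\min\{F(u):u\ge0,\ u_i+u_j\ge d_{ij}\text{ for all }i,j\}.\tag{10}$$
A minimum exists because $F$ is continuous and isotone. The next lemma is the Helly property of balls from [4]. We include its short proof.

**Lemma 5.0.1** There is a point $o$ with $d(o,v_i)\le u_i+2\delta$ for all $i$.

**Proof** Choose any point $b$, and let $j$ maximize $\mu=d(b,v_j)-u_j$. If $\mu\le0$, take $o=b$. Otherwise take the point $o$ at distance $\mu$ from $b$ on a shortest path to $v_j$.

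By (1), $(v_i|o)_b\ge\min\{\mu,(v_i|v_j)_b\}-\delta$. Expanding the products gives
$$d(v_i,o)\le\max\{d(b,v_i)-\mu,\ d_{ij}-u_j\}+2\delta\le u_i+2\delta.\qquad∎$$

We take this point as the root, so that $h\le u+2\delta$.

**Lemma 5.0.2** For every facility $X$ with $L(X)\le t$, there is a vector $y\ge0$ such that $F(y)\le F(r(X))$ and $\Theta(h-y-7\delta)\le t$.

**Proof** Write $r=r(X)$, and note that $r_i+r_j\ge d_{ij}-t$. If $t=0$, then $r$ is feasible in (10), and we take $y=u$. Assume $t>0$ and put
$$D=\min_{i,j}\big((r\vee u)_i+(r\vee u)_j-d_{ij}\big)\ge0.$$
We first prove that
$$\Theta(h-r-7\delta)\le t+D.\tag{11}$$

Let $i,j$ attain $D$, possibly with $i=j$. Let $z_i,z_j$ be points of $X$ nearest to $v_i,v_j$. Put $g=(v_i|v_j)_o$ and $\kappa=(z_i|z_j)_o$. Applying (1) to the chain $v_i,z_i,z_j,v_j$ shows that one of $\kappa$, $(v_i|z_i)_o$ and $(v_j|z_j)_o$ is at most $g+2\delta$.

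In the first case, $2g=h_i+h_j-d_{ij}\le D+4\delta$ gives $\kappa\le D/2+4\delta$. In the second case,
$$\kappa\le d(o,z_i)\le r_i+h_j-d_{ij}+4\delta\le D+6\delta.$$
The third case is symmetric. Thus $\kappa\le D+6\delta$ in all cases.

Let $S$ be nonempty. As in Lemma 4.2.1, there is a closed walk of length at most $2t+2\sum_{l\in S}r_l$ through $z_i$, $z_j$ and the customers of $S$. List these $|S|+2$ points cyclically in the order of their visits.

We pass from $z_i$ to $z_j$ in at most $|S|+1$ steps. By (1), some consecutive points $p,q$ have $(p|q)_o\le\kappa+|S|\delta$. Going from $p$ to $q$ through $o$ lengthens the walk by at most $2(p|q)_o$. Lemma 4.2.1 now gives
$$\sum_{l\in S}h_l-W(S)\le t+\sum_{l\in S}r_l+D+7\delta|S|,$$
which proves (11).

Put $\beta=t/(t+D)$ and
$$y=\beta(r\wedge u)+(1-\beta)u,\qquad u'=\beta(r\vee u)+(1-\beta)r.$$
For all $i,j$ we have $u'_i+u'_j\ge d_{ij}+\beta D-(1-\beta)t=d_{ij}$. So $u'$ is feasible in (10), and $F(u')\ge F(u)$. By convexity and submodularity,
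$$F(y)+F(u')\le F(r)+F(u).$$
Therefore $F(y)\le F(r)$.

Finally, $h-u-7\delta\le0$, so the vectors $h-(r\wedge u)-7\delta$ and $h-r-7\delta$ have the same positive part. Convexity of $\Theta$ and (11) give $\Theta(h-y-7\delta)\le\beta(t+D)=t$. ∎

**Proof of Theorem 3.3.2** If $\delta(G)>0$, take $\delta=\delta(G)$. Apply Proposition 4.5.1 with $\sigma=7\delta$, and use Lemma 5.0.2.

If $G$ is a tree, the same argument applies to every $\delta>0$. The subtrees of $G$ form a compact space in the Hausdorff metric. On this space $L$ and $r$ are continuous and inclusion is a closed relation. As $\delta\to0$, the resulting families have a cluster point in the product topology. This cluster point is a nested family of optimal solutions. ∎

## 6 A Lower Bound on Every Network

**Proof of Theorem 3.3.3** The upper bound follows from Theorem 3.3.2, since a COM objective is isotone, subadditive and positively homogeneous.

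For the lower bound assume $\delta(G)>0$. Both $\nu$ and $\delta$ scale with the edge lengths, so we may assume that the parameter $R$ of Lemma 9.2.1 equals $12$. Then $\delta(G)\le36$, and it suffices to rule out the error $\Delta=6\cdot10^{-8}$.

Take the path $[p,q]$, the points $a,c,b$ and the walk $\Gamma$ from that lemma. Place $n\le70401$ customers along $\Gamma$, starting at $a$ and ending at $b$, with consecutive distances at most $1/200$. Give weight $1$ to $a$ and $b$ and weight $1/200$ to the others. Minimize the largest weighted distance, so that $F(1,\dots,1)=1$.

The first budget is $8=d(a,b)$. Every customer is within $176$ of $a$ or $b$, so $\mathrm{OPT}(8)\le0.88$. The second budget $\tau$ is the least length of a facility containing all customers. Thus $8\le\tau\le352$ and $\mathrm{OPT}(\tau)=0$.

Suppose that $Y_8\subseteq Y_\tau$ both have error at most $\Delta$. Every customer is within $200\Delta$ of $Y_\tau$. Joining all customers to $Y_\tau$ gives a facility $Z$ with
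$$L(Z)\le\tau+200n\Delta<\tau+1.$$

Both $a$ and $b$ are within $1$ of $Y_8$. Hence $Y_8$ contains a simple path, of length between $6$ and $8$, whose ends are within $1$ of $a$ and $b$ respectively. Let $J$ be its middle subpath of length $4$.

Every $z\in J$ satisfies $d(z,a)\le7$, $d(z,b)\le7$ and $d(z,c)\le11$. All points of $[p,a]$ are at least $8$ from $b$, and all points of $[b,q]$ are at least $8$ from $a$. All other points of $\Gamma$ are at least $12$ from $c$. Therefore every customer is at distance at least $1$ from $J$.

The closure of $Z\setminus J$ has length $L(Z)-4$, and each of its components meets $J$. A component containing a customer has length at least $1$, so there are fewer than $353$ such components.

Consecutive customers are within $1/200$ of each other. We can therefore connect these components by paths of total length at most $352/200<2$. This gives a facility containing all customers, of length less than $\tau+1-4+2<\tau$, a contradiction. ∎

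## 7 LP Formulation and Algorithms

### 7.1 A linear programming estimate of the length

Let $H=\max_ih_i$. For $x\le h$, let $\Pi(x)$ be the minimum of $\int_0^H\sum_j\xi_j(s)\,ds$ over nonnegative step functions $\xi_1,\dots,\xi_n$ satisfying
$$\int_0^{h_i}\min\Big\{1,\sum_{j:\,g_{ij}>s}\xi_j(s)\Big\}\,ds\ge x_i\qquad(i=1,\dots,n).$$
Cut $[0,H]$ at the finite values $h_i$ and $g_{ij}$. Averaging each $\xi_j$ on each piece preserves the cost and, by concavity, feasibility. Thus the condition $\Pi(x)\le t$ is described by polynomially many linear inequalities with auxiliary variables.

**Lemma 7.1.1** For $x\le h$, $\ \Theta(x-\delta)\le\Pi(x)\le P(x)$.

**Proof** For the upper bound, let $\xi(s)$ be the indicator vector of a largest $s$-separated subset of $\{i:x_i>s\}$. By maximality, this choice is feasible.

For the lower bound, fix $S$ and take the numbers $a_i$ from (4). At height $s$, the indices $i\in S$ with $a_i+\delta\le s$ form an $(s-\delta)$-separated set. By (2), no $j$ has $g_{ij}>s$ for two of them. So $\sum_j\xi_j(s)$ is at least the sum of their integrands.

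The heights below $a_i+\delta$ contribute at most $a_i+\delta$ to constraint $i$. Hence the cost is at least $\sum_{i\in S}(x_i-a_i-\delta)$. Now apply (4). ∎

### 7.2 Computing a nested family

**Proof of Theorem 3.3.4** The epigraph of a COM function has a linear description of polynomial size [14]. Thus the first three steps below only require linear programming and shortest paths.

*Step 1.* Solve (10), choose the root by Lemma 5.0.1, and put $\Phi(x)=F((h-x-7\delta)^+)$.

*Step 2.* For each $l$ compute
$$z_l=\min\{\Phi(x):x\in Q,\ \Pi(x-7\delta)\le t_l\}.$$
We have $\Pi(x-7\delta)\le\Theta(x)$ by Lemmas 7.1.1 and 4.2.2. Taking $x=(h-y-7\delta)^+$, with $y$ from Lemma 5.0.2, shows that $z_l\le\mathrm{OPT}(t_l)$.

*Step 3.* Find $x^1\le\dots\le x^m$ in $Q$ such that $\Phi(x^l)\le z_l$ and $\Pi(x^l-24\delta)\le t_l$.

To see that this system is feasible, apply Lemma 4.3.2 to $\Phi'(x)=F((h-x-15\delta)^+)$. If $\hat x$ attains $z_l$, then $x=(\hat x-8\delta)^+$ satisfies $\Theta(x)\le t_l$ and $\Phi'(x)\le z_l$. Hence $\Phi'(x(t_l))\le z_l$. The vectors $x^l=(x(t_l)+8\delta)\wedge h$ then satisfy $\Phi(x^l)=\Phi'(x(t_l))\le z_l$ and
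$$\Pi(x^l-24\delta)\le P(x(t_l)-16\delta)\le\Theta(x(t_l)-9\delta)\le t_l.$$

*Step 4.* Apply Lemma 4.4.1 to the vectors $x^l-32\delta$. We obtain
$$L(Y_l)\le P(x^l-32\delta)\le\Theta(x^l-25\delta)\le\Pi(x^l-24\delta)\le t_l.$$
Moreover $r(Y_l)\le h-x^l+48\delta$, so $F((r(Y_l)-55\delta)^+)\le\Phi(x^l)\le\mathrm{OPT}(t_l)$.

It remains to implement Step 4 when the number of levels is exponential. Call a level $k\ge1$ *regular* if no $g_{ij}$ lies in $((k-1)B,kB]$ and no coordinate of the input vectors lies in $[kB,(k+1)B)$. Only $O(n^2+mn)$ levels are not regular.

At a regular level, $(i,k)$ and $(i,k-1)$ are active for the same budgets. The same customers are selected at both levels, and each selected $(i,k)$ is the only child of $(i,k-1)$. So the selections and the leaders can be computed from the other levels alone.

In a maximal run of regular levels, connect only the points $q(a)$ of the last level. Such a point lies on the same path $\gamma_{e(a)}$ as the point of its ancestor just below the run. Its connection costs at most $B$ for each level of the run, as before.

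The omitted points are not needed. A pair at a nonregular level uses only points at its own level or the preceding one. The distance estimate uses level $k$ only when level $k+1$ is not regular. ∎

### 7.3 Connected domination and connected centers

Let $G$ have unit edge lengths, and let $\delta_0$ be the least constant for which (1) holds on its nodes. Given a radius $\rho_i\ge0$ for each node $v_i$, the *connected $r$-domination problem* asks for a smallest connected node set within distance $\rho_i$ of every $v_i$. The *connected $p$-center problem* minimizes a common radius over connected sets of at most $p$ nodes. The following corollary answers the question in [11].

**Corollary 7.3.1** In polynomial time we can find a connected node set that is no larger than an optimal connected $r$-dominating set and is within distance $\rho_i+23\delta_0+47$ of every $v_i$. The connected $p$-center problem can be approximated in polynomial time with additive error $23\delta_0+47$.

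**Proof** Inequality (1) is equivalent to
$$d(p,z)+d(o,q)\le\max\{d(p,q)+d(o,z),\ d(q,z)+d(o,p)\}+2\delta.$$
Moving the four points to nearest nodes changes each sum by at most $2$. So we may take $\delta=\delta_0+2$, which is computable in polynomial time.

For each node $o$, apply Lemma 4.4.1 to the single vector $h-\rho-7\delta$. The resulting subtree $Y$ satisfies $r(Y)\le\rho+23\delta$ and $L(Y)\le\Theta(h-\rho)$. Its nodes form a connected set of size at most $L(Y)+1$, and every point of $Y$ is within $1$ of this set.

If $o$ belongs to an optimal set $C$, Lemma 4.2.1 gives $\Theta(h-\rho)\le|C|-1$. Thus the smallest set found over all roots is as required.

For the $p$-center problem, try the common radii $0,1,2,\dots$ and stop when the set found has at most $p$ nodes. ∎

## 9 Appendices

### 9.1 Counting separated customers

**Lemma 9.1.1** Let $T$ be a spanning tree on a nonempty set $S$ of customers, and write $g_e=g_{ij}$ for an edge $e=ij$. For every real $s$,
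$$|S|-p_s(S)\ge\sum_{e\in T}\big(1-2^{3-(g_e-s)/\delta}\big)^+.$$

**Proof** Put $\eta(i,j)=2^{-g_{ij}/\delta}$. By (2), $\eta(i,k)\le2\max\{\eta(i,j),\eta(j,k)\}$. We first prove Frink's inequality [7]: for distinct $i_0,\dots,i_k$,
$$\eta(i_0,i_k)\le4\sum_{l=1}^k\eta(i_{l-1},i_l).\tag{12}$$
The case $k=1$ is clear. For $k\ge2$, lay out the steps as consecutive intervals of lengths $\eta(i_{l-1},i_l)$. Let $\mu$ be the distance between the midpoints of the first and last intervals. We show by induction that $\eta(i_0,i_k)\le4\mu$.

Bisect the segment between these two midpoints. Split the steps into two nonempty consecutive groups according to the half containing their midpoints. The ends of each group have $\eta\le2\mu$. For a group of several steps this follows by induction. A group of one step is the first or last interval, whose length is at most $2\mu$. Combining the two groups proves the claim, and hence (12).

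Now give each edge $e$ of $T$ the length $\ell_e=2^{3-(g_e-s)/\delta}$. By (12), the members of an $s$-separated set are at pairwise distance at least $2$ in $T$.

Delete the edges with $\ell_e\ge1$. A remaining component containing $k\ge2$ members has total length at least $k$, because the open unit balls around these members are disjoint and each has length at least $1$. So every component contains at most one plus its length members. Therefore
$$p_s(S)\le1+\sum_{e\in T}\min\{1,\ell_e\}.$$
The lemma follows because $T$ has $|S|-1$ edges. ∎

### 9.2 A detour of bounded length

Write $[p,q]$ for a shortest path from $p$ to $q$. Consider all triangles in $A(G)$ whose sides are shortest paths. Let $R$ be the largest distance from a point on one side to the union of the other two sides. The maximum exists by compactness. The arguments below are standard in the study of such triangles [2, Chapter III.H].

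**Lemma 9.2.1** We have $\delta(G)\le3R$. If $R=12$, there are a shortest path $[p,q]$, points $a,c,b$ on it in this order with $d(a,c)=d(c,b)=4$, and a walk $\Gamma$ from $a$ to $b$, such that:

1. $\Gamma$ has length at most $352$.
2. Every point of $\Gamma$ lies on $[p,a]\cup[b,q]$ or is at distance at least $12$ from $c$.

**Proof** By connectedness, some point of $[p,q]$ is within $R$ of both $[o,p]$ and $[o,q]$. The triangle inequality then gives
$$(p|q)_o\le d(o,[p,q])\le(p|q)_o+2R.$$
Also $d(o,[p,z])\ge\min\{d(o,[p,q]),d(o,[q,z])\}-R$. Together these prove (1) with $3R$.

Let $R=12$. Choose a triangle $p,q,m$ and a point $c\in[p,q]$ at distance $12$ from $[p,m]\cup[m,q]$. Let $U$ be the open ball of radius $12$ around $c$. The points $a$ and $b$ exist because $p,q\notin U$.

Let $p'\in[c,p]$ be at distance $\min\{24,d(c,p)\}$ from $c$. Let $p''$ be a point of $[p,m]\cup[m,q]$ nearest to $p'$. Then $d(p',p'')\le12$, and $[p',p'']$ avoids $U$. Define $q'$ and $q''$ in the same way. We have $d(c,p'')\le36$ and $d(p'',q'')\le72$.

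We join $p''$ to $q''$ outside $U$ by a walk of length at most $288$. There are three cases.

- If they lie on the same one of the sides $[p,m]$ and $[m,q]$, follow that side.
- If they lie on different sides and $d(p'',m)\le96$, follow the sides through $m$. The length is at most $96+168$.
- Otherwise, take $z$ on the side from $p''$ to $m$ with $d(p'',z)=96$. It is at distance at least $24$ from $[p'',q'']$. In the triangle $p'',m,q''$ it is therefore within $12$ of a point $z'$ on the side from $m$ to $q''$. The path $[z,z']$ avoids $U$ because $d(c,z)\ge60$. The walk through $p'',z,z',q''$ has length at most $96+12+180=288$.

Let $\Gamma$ go from $a$ to $p'$ along $[p,q]$, then to $p''$, along this walk to $q''$, then to $q'$, and along $[p,q]$ to $b$. Its length is at most $20+12+288+12+20=352$. ∎
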